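# The Price of Limited Interaction in Shared-Noise Differentially Private Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ provers hold additive shares of a count and all but one may collude, the simplest private release adds $m$ independent noise samples. Park and Fan reduce this to one sample by having all provers interact. We determine how much of the saving survives with less interaction.

Fix a communication pattern, counting any secret setup as part of it. Join two provers when information can flow from each to the other, and let $\chi$ be the fractional clique cover number of this graph. For $\epsilon\le1$, many clients and small $\delta$, every $(\epsilon,\delta)$-private protocol that follows the pattern has mean squared error at least $(1-o(1))\chi$ times the variance of discrete Laplace noise. Its mean absolute error is $\Omega(\sqrt\chi/\epsilon)$. These bounds hold for computational privacy and arbitrary cryptography among the provers. They assume that clients supply only additive shares and Pedersen commitments, and that privacy does not depend on the discrete logarithms of those commitments staying secret.

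Under the decisional Diffie–Hellman assumption, with a common reference string and a public-coin audit, we give a matching verifiable mechanism for every pattern. In this model, provers who each speak once need all $m$ samples, even if they read every earlier message. Five provers who exchange one round of messages on a ring need two and a half.

## 1 Introduction

In multi-prover differentially private (DP) counting, clients split their bits additively among $m$ provers, and a verifier receives a noisy sum. Privacy must survive collusion between the verifier and all provers but one. The mechanisms **VBM** [4] and **VDDLM** [19] have every prover add a full noise sample, which multiplies the variance by $m$. Park and Fan [17] remove this factor in **SN-VBM** and **SN-VLM** by generating one sample in shared form. They identify cross-prover interaction and preprocessing as the cost of the improvement, but do not show that this cost is necessary.

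One might hope to avoid it. A prover could leave an encrypted share or an obfuscated program for its successors and never return. Each prover could also talk to only some of the others and rely on carefully correlated noise. The classical lower bounds for distributed summation [2, 5] cannot exclude such protocols, because they concern unbounded adversaries and fail once secure computation is available.

We find the optimal error for every fixed pattern of interaction, including the leading constant of the mean squared error. Duplicated noise and fully shared noise are the two extreme cases of one formula.

### 1.1 Our Contributions

Let $V\approx2/\epsilon^2$ be the variance of discrete Laplace noise, and let $\chi$ be as in the abstract. All results are for $\epsilon\le1$ in the model of Section 2. There, secret setup counts as interaction, and the adversary is given the discrete logarithms of the clients' commitments.

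- **Exact Lower Bound:** For large $n$ and small $\delta$, the mean squared error is at least $(1-o(1))\chi V$ (Theorem 1). The adversary is passive and efficient, so no cryptographic assumption circumvents the bound.
- **Absolute Error:** On some input, the error is $\Omega(\sqrt\chi/\epsilon)$ with constant probability (Theorem 2). This covers the mean absolute error studied in [17].
- **Matching Mechanism:** Under decisional Diffie–Hellman (DDH), with a common reference string, the Shared-Noise Verifiable Clique Mechanism (**SN-VCM**) has mean squared error at most $\chi V$, up to a negligible term (Theorem 3). It is private against malicious coalitions and sound with abort. Its audit adds only exchanges in which the verifier sends fresh coins.
- **Consequences for Shared Noise:** Asymptotically, any mean squared error below $2V$ requires every prover to hear from every other. On a bulletin board, the number of noise samples needed is the largest number of provers whose active periods are pairwise disjoint.

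### 1.2 Technical Overview

**Replaying the Other Provers.** Suppose prover $j$ is the only honest one. The coalition can rerun, with fresh coins, every step that never influenced $j$. Averaging the resulting outputs removes part of the noise. The average is computed from the coalition's view, so it must still be private, and only coins hidden by $j$ can protect it.

**From Replay to Cliques.** We decompose the output into orthogonal components indexed by sets of steps. A component protects $j$ only if it involves a step of $j$ and all of its steps can influence $j$. Two provers protected by the same component must therefore hear from each other. The variances of the components thus form a fractional clique cover.

**Separating Variance from Bias.** It remains to show that each prover needs protection of variance $V$. Optimality of the geometric mechanism [10] is not enough. After we condition on the coalition's coins, the other provers' noise becomes bias, and charging that bias again would count it twice. We prove that a private estimator that tracks the count over a long range has average *variance* at least $(1-o(1))V$, with no charge for its bias.

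**From Cliques to a Mechanism.** A clique has just enough interaction for a two-round secure computation. Each clique samples a fraction of a discrete Laplace variable, and the fractions hidden by any one prover add up to a whole sample.

### 1.3 Related Work

**Distributed and Verifiable DP.** We use the client–prover–verifier setting of [4, 17, 19]. Beimel, Nissim and Omri [2] and Chan, Shi and Song [5] prove square-root error bounds for distributed summation. Cheu and Yan [6] prove limitations of non-interactive multi-server protocols. These bounds are information-theoretic. Closest in form is the work of Ghazi et al. [9], which gives a linear-programming upper bound and a packing lower bound for summation on a graph. Their edges describe trust, whereas ours describe communication between mutually distrustful parties.

**Secure Computation with Restricted Interaction.** Rerunning later parties is the residual-function attack of Halevi, Lindell and Pinkas [14]. Halevi et al. [13] study the corresponding leakage for general interaction patterns. We borrow this attack and determine what it costs in accuracy. Our mechanism uses two-round secure computation [3, 8] and the negative binomial splitting of discrete Laplace noise [12], which also appears in [9].

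**Analytic Tools.** The orthogonal decomposition is the Hoeffding–Efron–Stein decomposition [7]. Madiman and Barron [15] combine it with fractional packings to prove Fisher-information inequalities. Our variance lemma uses the fact that discrete Laplace tails make the DP testing inequalities tight, as in [1, 10].

**Gap and Our Contribution.** To our knowledge, earlier work gives no lower bound growing with $m$ for this problem under computational privacy with unrestricted cryptography, even when every prover speaks once. We prove such a bound for every fixed pattern and match its leading constant.

## 2 Preliminaries

**Notation.** The database is $X=(x_1,\dots,x_n)\in\{0,1\}^n$, and $Q(X)=\sum_i x_i$. Neighboring databases differ in one bit. The database $X^{(b)}$ has ones in exactly its first $b$ positions. We write $t_+=\max\{t,0\}$ and $\|G\|_2=\sqrt{\mathbb E G^2}$.

Throughout, $0<\epsilon\le1$ and $s=e^{-\epsilon}$. The discrete Laplace distribution has mass function and variance

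$$p(z)=\frac{1-s}{1+s}s^{|z|},\qquad V=\frac{2s}{(1-s)^2}\in\left[\frac1{\epsilon^2},\frac2{\epsilon^2}\right].$$

### 2.1 Additive sharing and commitments

The input stage is that of [17]. Let $g,h$ generate a group of prime order $q$. Client $i$ chooses uniform shares $x_{ij}\in\mathbb Z_q$ subject to $\sum_jx_{ij}=x_i$, and independent uniform $r_{ij}\in\mathbb Z_q$. It sends $(x_{ij},r_{ij})$ to prover $Pv_j$ and publishes $X_{ij}=g^{x_{ij}}h^{r_{ij}}$. An ideal proof certifies that $x_i$ is a bit. The public parameters may include a common reference string.

### 2.2 Interaction patterns

**Definition 1** (Interaction pattern). *A pattern is a finite directed acyclic graph of events. Each event has a possibly empty set of owners among the provers. The events owned by each prover form a nonempty directed path. There is an ownerless output event with no outgoing edges, and each prover's last event has an edge to it.*

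*A protocol follows the pattern if each event computes its outgoing messages from its incoming messages, fresh independent coins, the public data, and its owners' shares and openings. In an honest execution, the output event produces a number $y$.*

An event with one owner is a local step, and an ownerless event belongs to the verifier or a bulletin board. An event with several owners is a call to an ideal functionality, such as the committed-triple functionality of [17]. Generating a prover's key pair is an event of that prover. Channels are ideally private and authenticated.

Edges record dependence rather than timing. In particular, a random challenge from the verifier is an event with no incoming edges.

Let $\mathcal O_j$ be the set of events owned by $j$. Let $\mathcal P_j\supseteq\mathcal O_j$ be the set of events with a directed path to $\mathcal O_j$. We say that $j$ *hears* $k$ if $\mathcal O_k\cap\mathcal P_j\ne\emptyset$. The *hearing graph* $H$ joins two provers if each hears the other. By linear-programming duality, its fractional clique cover number is

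$$\chi=\min\Big\{\sum_Cw_C:\ w\ge0,\ \sum_{C\ni j}w_C\ge1\ \ \forall j\Big\}
=\max\Big\{\sum_j\pi_j:\ \pi\ge0,\ \sum_{j\in C}\pi_j\le1\ \ \forall C\Big\},\tag{1}$$

where $C$ ranges over the cliques of $H$. Note that $1\le\chi\le m$.

### 2.3 Privacy and threat model

When $Pv_j$ is the only honest prover, let $\omega_j$ consist of:

- the public parameters and the commitments;
- the discrete logarithms $\log_gh$ and $\log_gX_{ik}$ for all $i,k$;
- the shares and openings held by the other provers;
- the coins of all events outside $\mathcal O_j$.

The coalition's view $\mathsf{View}_j(X)$ consists of $\omega_j$ and all messages entering events outside $\mathcal O_j$. It determines $y$. We use a concrete form of computational DP [16].

**Definition 2** (Privacy). *A protocol is $(\epsilon,\delta)$-private against size $T$ if, for every $j$, all neighbors $X,X'$ and every randomized circuit $D$ of size at most $T$,*

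$$\Pr[D(\mathsf{View}_j(X'))=1]\le e^\epsilon\Pr[D(\mathsf{View}_j(X))=1]+\delta.$$

Revealing the logarithms expresses that the clients' commitments serve only for auditing. It does not affect a protocol that, like **SN-VLM**, relies only on their perfect hiding for privacy. Protocols on bare additive shares are a special case.

Let $\iota$ denote all data of the input stage, including the public parameters and the logarithms. We use two facts. First, the law of $\omega_j$ does not depend on $X$. Second, $\iota$ is efficiently computable from $(X,\omega_j)$, because

$$x_{ij}=x_i-\sum_{k\ne j}x_{ik},\qquad r_{ij}=\frac{\log_gX_{ij}-x_{ij}}{\log_gh}.\tag{2}$$

We write $|\Pi|$ for the size of a circuit that samples a complete execution of a protocol $\Pi$.

## 3 Lower Bounds from Replay

### 3.1 The replay statistic

Let $F\in[0,N]$ be either a clipped version of the output or the indicator that it exceeds a threshold. Write $R_S$ for the coins of a set $S$ of events. For a fixed database $X$, define

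$$G_j=\mathbb E[F\mid\iota,R_{\mathcal P_j}],\qquad v_j(X)=\mathbb E\operatorname{Var}(G_j\mid\omega_j).$$

Thus $v_j$ is the variance that survives both replay and knowledge of the coalition's coins.

**Lemma 1** (Clique inequality). *For every $X$ and every feasible $\pi$ in (1),*

$$\operatorname{Var}(F)\ge\sum_j\pi_jv_j(X).$$

The coalition can estimate $G_j$. It keeps the messages leaving $\mathcal P_j$ and reruns the remaining events with fresh coins. None of these events is owned by $j$, so the coalition has all the inputs they need. Let $\widehat G_j$ be the average of $F$ over $L$ such replays. Given $(\iota,R_{\mathcal P_j})$, the replays are independent copies of $F$. Hence

$$\mathbb E\operatorname{Var}(\widehat G_j\mid\omega_j)\le v_j(X)+\frac{N^2}{4L}.\tag{3}$$

Define

$$\Gamma(u)=\min\{e^\epsilon u,\ 1-e^{-\epsilon}(1-u)\}.$$

Under pure DP, an event of probability $u$ has probability at most $\Gamma(u)$ on a neighboring database. The next lemma shows that computational privacy nearly enforces this constraint after conditioning on $\omega_j$.

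**Lemma 2** (Conditional privacy). *Let $0<\delta<1$ and $L=\lceil\delta^{-2}\rceil$. Suppose $\Pi$ is $(\epsilon,\delta)$-private against size $\mathrm{poly}(|\Pi|,L)$. Put $u_X(a)=\Pr_X[\widehat G_j>a\mid\omega_j]$. For all neighbors $X,X'$ and every $a$,*

$$\mathbb E_{\omega_j}\big(u_{X'}(a)-\Gamma(u_X(a))\big)_+\le6\delta.$$

Here and in Theorems 1 and 2, $\mathrm{poly}$ denotes a sufficiently large fixed polynomial.

### 3.2 Variance of a private estimator

**Lemma 3** (Variance bound). *Let $A_0,\dots,A_N$ be random variables in $[0,N]$, with tails $u_b(a)=\Pr[A_b>a]$. Put*

$$d=\sum_{b=0}^{N-1}\int_0^N\sqrt{\big(u_{b+1}(a)-\Gamma(u_b(a))\big)_+}\,da.$$

*Then*

$$\sum_{b=0}^{N-1}\sqrt{\operatorname{Var}A_b}\ \ge\ \sqrt V\,\big(N-2\|A_0\|_2-2\|A_N-N\|_2-2d\big).$$

If $A_b$ is the output of an $\epsilon$-DP mechanism on $X^{(b)}$, then $d=0$. Accuracy enters only at the two endpoints, and the bias in between is unrestricted.

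### 3.3 Error lower bounds

**Theorem 1** (Mean squared error). *Let $0<\xi<1$, $n\ge17\sqrt{\chi V}/\xi$ and $\delta\le2^{-18}\xi^4/(\chi V)$. Suppose $\Pi$ follows a pattern with fractional clique cover number $\chi$ and is $(\epsilon,\delta)$-private against size $\mathrm{poly}(|\Pi|,m,1/\epsilon,1/\xi)$. Then*

$$\max_X\mathbb E\,(y-Q(X))^2\ge(1-\xi)\,\chi V.$$

**Theorem 2** (Absolute error). *Let $n\ge\sqrt\chi/\epsilon$ and $\delta\le\epsilon/(7\sqrt\chi)$. Suppose $\Pi$ follows a pattern with fractional clique cover number $\chi$ and is $(\epsilon,\delta)$-private against size $\mathrm{poly}(|\Pi|,m,1/\epsilon)$. Then, for some $X$,*

$$\Pr\left[|y-Q(X)|\ge\frac{\sqrt\chi}{16\epsilon}\right]\ge\frac16.$$

Neither theorem assumes that the output is unbiased, that the noise is additive, or that the verifier reconstructs by summation. The proofs of this section are in Appendices A.1–A.3.

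## 4 Shared-Noise Verifiable Clique Mechanism (SN-VCM)

**Cryptographic tools.** We use the following consequences of DDH, with security parameter $\kappa$.

- In the common reference string model, every efficient multiparty function has a two-round broadcast protocol that is universally composable, with abort, against static malicious corruption of any number of parties [8, 18].
- Perfectly binding commitments exist, and every NP relation has a public-coin zero-knowledge proof of knowledge [11].

To let the verifier read the output of a two-round protocol, we add a party with no input whose random tape is in the reference string. Anyone can compute its messages, and the security analysis treats it as corrupted.

**Noise.** Fix an optimal basic solution $w$ of the minimization in (1) as part of the mechanism's description. It uses at most $m$ cliques, each with $0<w_C\le1$. Let $Z_C$ be the difference of two independent negative binomial variables with mass function

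$$\binom{k+w_C-1}{k}(1-s)^{w_C}s^k,\qquad k=0,1,\dots$$

Then $Z_C$ has variance $w_CV$. The parameters $w_C$ add under independent sums, and parameter $1$ gives discrete Laplace noise.

For a finite sampler, round the probability of each nonzero value down to a multiple of $2^{-\ell}$, symmetrically and by less than $2^{1-\ell}$. Move the remaining mass to zero. This defines $\mathsf{Samp}_C:\{0,1\}^\ell\to\mathbb Z$, whose output $\widetilde Z_C$ has mean zero and variance at most $w_CV$.

Since $\Pr[Z_C=z]\le s^{|z|}$, we have $|\widetilde Z_C|\le\ell/\epsilon$, and the total variation error is $O(\ell2^{-\ell}/\epsilon)$. Choose $\ell$ to make this error at most $\delta/(4m)$, and require $q>2(n+m\ell/\epsilon)$.

**Protocol.** Each clique $C$ in the cover computes

$$f_C\big((\sigma_{j,C},\rho_{j,C})_{j\in C}\big)=\sum_{j\in C}\sigma_{j,C}+\mathsf{Samp}_C\Big(\bigoplus_{j\in C}\rho_{j,C}\Big)\pmod q.$$

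| Line | Step |
|---|---|
| 1 | After the input stage, $Pv_j$ sets $\sigma_j=\sum_ix_{ij}$, and the verifier sets $Y_j=\prod_iX_{ij}$. |
| 2 | $Pv_j$ sends the verifier a perfectly binding commitment to a uniform string $\beta_j$. The verifier returns a uniform string $c_j$. The prover uses $\beta_j\oplus c_j$ as its tape in Lines 3–5. |
| 3 | At its first event in the given pattern, $Pv_j$ splits $\sigma_j$ into uniform additive pieces $(\sigma_{j,C})_{C\ni j}$. It draws seeds $\rho_{j,C}\in\{0,1\}^\ell$ and computes its first-round message for each $f_C$ with $j\in C$. |
| 4 | Every event forwards all first-round messages known to it. The owners of a joint event exchange these messages. |
| 5 | At its last event in the given pattern, $Pv_j$ computes its second-round messages. It sends them to the verifier together with the first-round messages it used. |
| 6 | $Pv_j$ proves knowledge of openings of $Y_j$ and of its Line 2 commitment under which its own messages in both rounds are correct. |
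| 7 | The verifier checks the proofs and checks that the members of each clique report the same first round. It sums the outputs of the $f_C$, decodes in $(-q/2,q/2)$, and clips to $[0,n]$. |

*Figure 1: The mechanism **SN-VCM**.*

Line 5 is possible because $j$ hears every member of every clique that contains it. Lines 2 and 6 follow the Goldreich–Micali–Wigderson compiler [11]. The verifier sends only fresh coins in these lines, so they leave $H$ unchanged.

**Theorem 3** (Guarantees of SN-VCM). *Assume DDH and a common reference string, and let $0<\delta<1$. For every pattern, **SN-VCM** follows the pattern apart from the public-coin exchanges in Lines 2 and 6. It runs in time polynomial in $\kappa,n,m,1/\epsilon,\log(1/\delta)$ and the size of the pattern, and satisfies the following.*

1. ***Completeness and accuracy.** Honest executions are accepted and have mean squared error at most $\chi V+\mathsf{negl}(\kappa)$.*
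2. ***Privacy.** It is $(\epsilon,\delta+\mathsf{negl}(\kappa))$-private against every efficient malicious coalition of the verifier and $m-1$ provers, even given the logarithms of Section 2.3.*
3. ***Soundness with abort.** Suppose the clients and the verifier are honest, and all provers are efficient and malicious but are not given those logarithms. Except with negligible probability, the verifier either rejects or returns the output of the honest execution on the tapes $\beta_j\oplus c_j$. These tapes are uniform and independent.*

The proof is in Appendix A.4. Together, Theorems 1 and 3 identify the optimal mean squared error as $\chi V$ in the limit of large $n$ and small $\delta$. Theorems 2 and 3 identify the optimal mean absolute error as $\Theta(\sqrt\chi/\epsilon)$.

## 5 Performance Overview

Table 1 evaluates $\chi$ for several patterns with no secret setup beyond that listed. In the network examples, provers exchange messages with their neighbors in synchronous rounds and then report to the verifier.

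| Pattern | Hearing graph | Noise samples $\chi$ |
|---|---|---|
| Local noise and public coins, as in **VBM** and **VDDLM** | Empty | $m$ |
| Each prover posts once, after reading all earlier posts | Empty | $m$ |
| Any sequential bulletin-board schedule | Interval graph | Largest number of disjoint active periods |
| $r$ rounds on a ring, $m\ge2r+2$ | $r$-th power of the cycle | $m/(r+1)$ |
| One round on a balanced complete bipartite network | The network | $m/2$ |
| One round on a uniformly random network | The network | At least $m/(2\log_2m)$ with probability $1-o(1)$ |
| Two rounds on a star, or the pattern of **SN-VLM** | Complete | $1$ |

*Table 1: Optimal mean squared error in units of $V$.*

**Bulletin boards.** A prover's active period runs from its first post to its last. Two provers hear each other exactly when their periods intersect. Repeatedly select the period that ends first, and remove all periods containing its endpoint. The selected periods are disjoint and the removed groups are cliques, so the two programs in (1) have solutions of equal value. In particular, error $O(1/\epsilon)$ requires all but $O(1)$ provers to post at least twice.

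**Networks.** If the largest clique has size $k$, the weights $\pi_j=1/k$ give $\chi\ge m/k$. On the ring $k=r+1$, and weight $1/(r+1)$ on each arc of $r+1$ provers attains the bound. In the bipartite network $k=2$, and a perfect matching attains it.

In the random network, cliques and independent sets both have size at most $2\log_2m$ with probability $1-o(1)$. An argument that only selects provers who do not hear one another would therefore force $O(\log m)$ samples. Theorem 1 forces $\Omega(m/\log m)$.

**One missing pair.** If two provers are not adjacent in $H$, giving each weight $1$ in (1) shows that $\chi\ge2$. The all-to-all flow of information in **SN-VLM** is thus necessary for its variance, although it can be routed through a star.

## 6 Conclusion and Limitations

For counting on additive shares, a group of provers can share noise exactly to the extent that its members hear one another. No cryptographic technique improves asymptotically on dividing discrete Laplace noise fractionally among such groups.

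The lower bounds depend on the input stage. They do not cover clients who distribute additional secret seeds or keys, or protocols that draw privacy from the hardness of opening the clients' commitments. A key-registration phase counts as interaction, and it makes $H$ complete if every prover uses every other prover's key.

We treat fixed patterns and collusion of all but one prover. We do not determine the optimal error for smaller coalitions or at very small failure probabilities. **SN-VCM** uses general-purpose secure computation and serves to show tightness, so we make no claim about its practical speed. As in [4], malicious provers can force a rejection, possibly after seeing the output.

## References

[1] J. Awan and A. Slavković. Differentially private uniformly most powerful tests for binomial data. In *NeurIPS*, 2018.

[2] A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*, 2008. arXiv:1103.2626.

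[3] F. Benhamouda and H. Lin. $k$-round multiparty computation from $k$-round oblivious transfer via garbled interactive circuits. In *EUROCRYPT*, 2018.

[4] A. Biswas and G. Cormode. Interactive proofs for differentially private counting. In *CCS*, 2023. Earlier version: arXiv:2208.09011.

[5] T.-H. H. Chan, E. Shi, and D. Song. Optimal lower bound for differentially private multi-party aggregation. In *ESA*, 2012.

[6] A. Cheu and C. Yan. Necessary conditions in multi-server differential privacy. In *ITCS*, 2023.

[7] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

[8] S. Garg and A. Srinivasan. Two-round multiparty secure computation from minimal assumptions. In *EUROCRYPT*, 2018.

[9] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang. Differential privacy on trust graphs. In *ITCS*, 2025.

[10] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

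[11] O. Goldreich. *Foundations of Cryptography*, Volumes 1 and 2. Cambridge University Press, 2001 and 2004.

[12] S. Goryczka and L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE Transactions on Dependable and Secure Computing*, 14(5), 2017.

[13] S. Halevi, Y. Ishai, A. Jain, E. Kushilevitz, and T. Rabin. Secure multiparty computation with general interaction patterns. In *ITCS*, 2016.

[14] S. Halevi, Y. Lindell, and B. Pinkas. Secure computation on the web: Computing without simultaneous interaction. In *CRYPTO*, 2011.

[15] M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7), 2007.

[16] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. In *CRYPTO*, 2009.

[17] S. Park and C. Fan. Shared-noise mechanisms for verifiable differentially private counting. In *NeurIPS*, 2026.

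[18] C. Peikert, V. Vaikuntanathan, and B. Waters. A framework for efficient and composable oblivious transfer. In *CRYPTO*, 2008.

[19] H. Sun and X. He. VDDP: Verifiable distributed differential privacy under the client-server-verifier setup. arXiv:2504.21752, 2025.

## A Formal Proofs

### A.1 Properties of replay

#### A.1.1 Proof of Lemma 1

Condition on $\iota$, so that $F$ is a bounded function of the independent coins of the events. The Hoeffding–Efron–Stein decomposition [7] writes $F=\sum_SF_S$, where $S$ ranges over sets of events. The components are orthogonal, $F_\emptyset$ is the mean, and

$$\mathbb E[F_S\mid R_U]=\begin{cases}F_S,&S\subseteq U,\\0,&\text{otherwise.}\end{cases}$$

Hence $G_j=\sum_{S\subseteq\mathcal P_j}F_S$.

For fixed $X$, equation (2) shows that conditioning on $\omega_j$ is the same as conditioning on $\iota$ and the coins outside $\mathcal O_j$. Therefore

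$$G_j-\mathbb E[G_j\mid\omega_j]=\sum_{S:\,j\in C(S)}F_S,\qquad C(S)=\{j:\ S\subseteq\mathcal P_j,\ S\cap\mathcal O_j\ne\emptyset\}.$$

By orthogonality and averaging over $\iota$, we get $v_j(X)=\sum_{S:\,j\in C(S)}\mathbb EF_S^2$.

The set $C(S)$ is a clique. Indeed, if $j,k\in C(S)$, then $S$ contains an event owned by $k$, and that event lies in $\mathcal P_j$. So $j$ hears $k$, and by symmetry $k$ hears $j$. Also $C(\emptyset)=\emptyset$. Consequently,

$$\sum_j\pi_jv_j(X)=\sum_{S\ne\emptyset}\mathbb EF_S^2\sum_{j\in C(S)}\pi_j\le\mathbb E\operatorname{Var}(F\mid\iota)\le\operatorname{Var}(F).\qquad\square$$

#### A.1.2 Proof of Lemma 2

Let $\Delta=u_{X'}(a)-e^\epsilon u_X(a)$, which is a function of $\omega_j$. We build a distinguisher with $X,X'$ and $a$ hardwired.

Given $\omega_j$, it can simulate an execution on either database, using (2) and fresh coins for $\mathcal O_j$. It simulates $L$ executions on each database and computes $\widehat G_j$ in each. This gives an empirical estimate $\widehat\Delta$ with

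$$\mathbb E|\widehat\Delta-\Delta|\le\frac{1+e^\epsilon}{2\sqrt L}\le2\delta.$$

It then computes $\widehat G_j$ from the real view, and outputs $1$ if both $\widehat\Delta>0$ and $\widehat G_j>a$. The total cost is that of $O(L^2)$ executions.

The pair $(\omega_j,\widehat\Delta)$ has the same law under both databases. Given $\omega_j$, the estimate is independent of the real $\widehat G_j$. Privacy therefore gives

$$\delta\ge\mathbb E\big[\Delta\,\mathbf 1\{\widehat\Delta>0\}\big]\ge\mathbb E\Delta_+-\mathbb E|\widehat\Delta-\Delta|.$$

So $\mathbb E\Delta_+\le3\delta$. The same argument for the event $\widehat G_j\le a$, with the databases exchanged, gives $\mathbb E\Delta'_+\le3\delta$, where

$$\Delta'=(1-u_X(a))-e^\epsilon(1-u_{X'}(a)).$$

Finally, $u_{X'}(a)-\Gamma(u_X(a))=\max\{\Delta,e^{-\epsilon}\Delta'\}$, whose positive part is at most $\Delta_++\Delta'_+$. $\square$

### A.2 Proof of Lemma 3

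We construct a potential that rises by about $VN$ from $A_0$ to $A_N$, and whose increase at each step is controlled by a standard deviation.

**Two auxiliary functions.** Let $Z$ be discrete Laplace, and put

$$\tau(z)=\Pr[Z>z],\qquad k(z)=\mathbb E[Z\,\mathbf 1\{Z>z\}].$$

Symmetry gives $k(-1-z)=k(z)\ge0$, and hence $\sum_zk(z)=2\,\mathbb E Z_+^2=V$. For $z\ge0$,

$$\tau(z)=\frac{s^{z+1}}{1+s},\qquad k(z)=\tau(z)\Big(z+\frac1{1-s}\Big).$$

It follows, for both signs of $z$, that

$$\frac{k(z)}{p(z)}\le\frac{|z|}{1-s}+\frac V2.\tag{4}$$

The intervals $J_z=(\tau(z),\tau(z-1))$ have lengths $p(z)$ and partition $[0,1]$ up to a countable set. Define absolutely continuous functions $\Phi,\Psi$ by $\Phi(0)=\Psi(0)=0$ and

$$\Phi'=z,\qquad\Psi'=\frac{k(z)}{p(z)}\qquad\text{on }J_z.$$

Then $\Psi$ is nondecreasing. With integrals and norms taken over $[0,1]$,

$$\int\Phi'=0,\qquad\|\Phi'\|_2=\sqrt V,\qquad\int\Psi'=V,\qquad\|\Psi'\|_2\le2V.\tag{5}$$

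The last bound follows from (4) and $s\ge1/e$, since

$$\frac{\sqrt V}{1-s}+\frac V2=V\Big(\frac1{\sqrt{2s}}+\frac12\Big)\le2V.$$

**A shift identity.** The only kink of $\Gamma$ is at $s/(1+s)=\tau(0)$. For $z\ge0$ we have $\tau(z-1)=\tau(z)/s$, and for $z\le0$ we have $1-\tau(z-1)=s(1-\tau(z))$. Thus $\Gamma$ maps each $J_z$ affinely onto $J_{z-1}$. Also,

$$\Phi(\tau(z))=k(z),\qquad\Psi(\tau(z))=\sum_{z'>z}k(z').$$

The functions $\Psi\circ\Gamma-\Psi$ and $\Phi$ are therefore affine on each $J_z$ and agree at its endpoints. By continuity they are equal on $[0,1]$. Monotonicity of $\Psi$ and Cauchy–Schwarz now give, for all $u,u'\in[0,1]$,

$$\Psi(u')-\Psi(u)\le\Phi(u)+2V\sqrt{(u'-\Gamma(u))_+}.\tag{6}$$

**The potential.** Let $A\in[0,N]$ have tail $u$. The function $\lambda(t)=\int_0^N\mathbf 1\{t<u(a)\}\,da$ has the law of $A$ when $t$ is uniform on $[0,1]$. For $\Theta\in\{\Phi,\Psi\}$, Fubini's theorem gives

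$$\int_0^N\Theta(u(a))\,da=\int_0^1\lambda(t)\Theta'(t)\,dt.$$

Write $W(A)=\int_0^N\Psi(u(a))\,da$. By (5) and Cauchy–Schwarz, for every constant $c$,

$$\int_0^N\Phi(u(a))\,da\le\sqrt{V\operatorname{Var}A},\qquad|W(A)-cV|\le2V\|A-c\|_2.\tag{7}$$

Apply (6) with $u=u_b(a)$ and $u'=u_{b+1}(a)$. Integrate over $a$, sum over $b$, and use the first part of (7):

$$W(A_N)-W(A_0)\le\sqrt V\sum_{b<N}\sqrt{\operatorname{Var}A_b}+2Vd.$$

By the second part of (7), the left side is at least $V(N-2\|A_0\|_2-2\|A_N-N\|_2)$. Dividing by $\sqrt V$ proves the lemma. $\square$

### A.3 Error bounds

#### A.3.1 Proof of Theorem 1

Let $\nu^2$ be the worst-case mean squared error, and let $\nu_0=\sqrt{\chi V}\ge1$. We may assume $\nu\le\nu_0$. Privacy is preserved when $\delta$ increases, so we may also take $\delta=2^{-18}\xi^4/\nu_0^2$. Then $L=\lceil\delta^{-2}\rceil$ is polynomial in $m,1/\epsilon,1/\xi$.

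Set $N=\lceil16\nu_0/\xi\rceil\le17\nu_0/\xi\le n$, and let $F$ be $y$ clipped to $[0,N]$. On $X^{(b)}$ with $0\le b\le N$, clipping does not increase the error. Each replay has the law of $F$, so convexity gives $\mathbb E(\widehat G_j-b)^2\le\nu^2$.

Fix $j$, and put $\bar v_j=\frac1N\sum_{b<N}v_j(X^{(b)})$. For each value of $\omega_j$, apply Lemma 3 with $A_b$ distributed as $\widehat G_j$ on $X^{(b)}$ given $\omega_j$. The law of $\omega_j$ is the same for all $b$, so we may average the resulting inequality over it. Jensen's inequality, (3) and Lemma 2 give

$$N\sqrt{\bar v_j+N^2\delta^2/4}\ \ge\ \sqrt V\,\big(N-4\nu-2N^2\sqrt{6\delta}\big).$$

Since $V\ge1$ and $2\sqrt6<5$,

$$\sqrt{\bar v_j/V}\ge1-\frac{4\nu}N-6N\sqrt\delta\ge1-\frac\xi4-\frac{102\,\xi}{512}\ge1-\frac\xi2.$$

Thus $\bar v_j\ge(1-\xi)V$ for every $j$. Take an optimal $\pi$ in (1), and average Lemma 1 over $b<N$:

$$\nu^2\ge\frac1N\sum_{b<N}\operatorname{Var}_{X^{(b)}}(F)\ge\sum_j\pi_j\bar v_j\ge(1-\xi)\chi V.\qquad\square$$

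#### A.3.2 Proof of Theorem 2

We may take $\delta=\epsilon/(7\sqrt\chi)$ and $L=\lceil\delta^{-2}\rceil$. Put

$$B=\max\Big\{1,\Big\lfloor\frac{\sqrt\chi}{4\epsilon}\Big\rfloor\Big\},\qquad F=\mathbf 1\{y>B/2\}.$$

Then $\sqrt\chi/(8\epsilon)\le B\le n$.

Let $X,X'$ be neighbors. Since $\operatorname{Var}F\le1/4$, Lemma 1 supplies a prover $j$ with $v_j(X)\le1/(4\chi)$. We have $\Gamma(u)-u\le(e^\epsilon-1)\min\{u,1-u\}$. For a variable in $[0,1]$ with tail $u$, the integral of $\min\{u,1-u\}$ is its mean distance from a median, which is at most its standard deviation. Lemma 2 and (3) therefore give

$$\begin{aligned}
\mathbb E_{X'}F-\mathbb E_XF&=\mathbb E_{\omega_j}\int_0^1\big(u_{X'}(a)-u_X(a)\big)\,da\\
&\le(e^\epsilon-1)\sqrt{\frac1{4\chi}+\frac{\delta^2}4}+6\delta\ \le\ \frac\epsilon{\sqrt\chi}+7\delta\ =\ \frac{2\epsilon}{\sqrt\chi}.
\end{aligned}$$

If $B\ge2$, summing along $X^{(0)},\dots,X^{(B)}$ bounds $\mathbb E_{X^{(B)}}F-\mathbb E_{X^{(0)}}F$ by $1/2$. If $B=1$, privacy applied to $F$ and $1-F$ bounds it by $(e^\epsilon-1+2\delta)/(e^\epsilon+1)<2/3$. In both cases,

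$$\Pr_{X^{(0)}}[y>B/2]+\Pr_{X^{(B)}}[y\le B/2]\ge\frac13.$$

On one of these two databases, the error is at least $B/2\ge\sqrt\chi/(16\epsilon)$ with probability at least $1/6$. $\square$

### A.4 Security and accuracy of SN-VCM

We prove the three parts of Theorem 3. The running-time bound follows because there are at most $m$ cliques and each sampler has $O(\ell/\epsilon)$ possible values.

**Completeness and accuracy.** If $j,k\in C$, there is a directed path from the first event of $k$ to the last event of $j$. Line 4 therefore delivers every first-round message needed in Line 5, and all checks pass. Except with negligible probability, the clique outputs sum to

$$\sum_j\sum_{C\ni j}\sigma_{j,C}+\sum_C\widetilde Z_C=Q(X)+\sum_C\widetilde Z_C\pmod q.$$

The bound on $q$ excludes wraparound. The noise terms are independent and centered, with total variance at most $\sum_Cw_CV=\chi V$. Clipping does not increase the error, and it makes the contribution of the failure event negligible.

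**Privacy.** Let $Pv_j$ be honest. We make three changes, each computationally indistinguishable even with the logarithms as auxiliary input.

1. Simulate the proof in Line 6.
2. Replace the commitment in Line 2 by a commitment to zero. The tape $\beta_j\oplus c_j$ is now uniform and independent of the coalition's view at that point.
3. Replace each two-round protocol involving $j$ by an ideal call to $f_C$, using universal composability with a separate reference string for each clique. All other parties are corrupted, so tampering with forwarded messages only amounts to choosing the corrupted parties' messages.

The seed $\rho_{j,C}$ is uniform and is used in only one call. Whatever inputs the coalition chooses, even adaptively, that call reveals $\sigma_{j,C}+\widetilde Z_C$ plus a known shift, with fresh noise $\widetilde Z_C$. The vector $(\sigma_{j,C}+\widetilde Z_C)_{C\ni j}$ is uniform subject to its sum, which is

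$$Q(X)+\sum_{C\ni j}\widetilde Z_C-\sum_{k\ne j}\sigma_k\pmod q.$$

The last term belongs to the coalition's view of the input stage, whose law does not depend on $X$. The whole view is thus a post-processing of $Q(X)+\sum_{C\ni j}\widetilde Z_C$.

Because $\sum_{C\ni j}w_C\ge1$, the ideal sum $\sum_{C\ni j}Z_C$ is discrete Laplace noise plus independent noise, and so it gives $\epsilon$-DP. The implemented sum is within total variation distance $\delta/4$ of it. This adds at most $(1+e^\epsilon)\delta/4\le\delta$ to the privacy inequality, and the three changes add a negligible term.

**Soundness with abort.** Each $\beta_j$ is determined by its commitment before $c_j$ is drawn. If the commitment is missing or invalid, define $\beta_j=0$ and draw $c_j$ anyway. The tapes $\beta_j\oplus c_j$ are then uniform and independent.

In an accepted execution, the knowledge extractor for Line 6 yields an opening of each $Y_j$, except with negligible probability. The clients' openings already open $Y_j$ to $\sigma_j$, so any other extracted value would break the binding of Pedersen commitments.

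Every prover's first-round messages are therefore the honest ones for input $\sigma_j$ and tape $\beta_j\oplus c_j$. The consistency check in Line 7 ensures that each second-round message was computed from this same first round. The accepted transcripts, and hence the output, are those of the honest execution on these tapes. $\square$
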